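# Off-Policy Interval Estimation without Smoothness: Dimension Four Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient confidence intervals (CIs) for off-policy evaluation rely on rate conditions for nuisance estimators, which in continuous state spaces come from smoothness or modelling assumptions. We determine when these assumptions can be removed for controlled diffusions. Let the drift, reward and target policy be merely bounded and measurable. Let the behavior policy be unknown and history-dependent, subject to overlap and a bound on how often it switches actions. Then a uniformly valid, semiparametrically efficient CI exists for every target policy if and only if the state dimension $d$ is at most three. This is exactly the range in which the conditional density ratio of Shi, Wan, Chernozhukov and Song is square integrable. The minimax error from $n$ trajectories is of order $n^{-\min(1/2,\,2/d)}$. For $s$-Hölder coefficients with $0\le s\le 1$, the exact condition for efficiency is $d<4+4s$.

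## 1 Introduction

Off-policy evaluation (OPE) infers the value of a target policy from trajectories logged under another policy. When the estimate informs a decision, it should come with a CI that is valid and as short as possible.

Double reinforcement learning (DRL; Kallus and Uehara, 2022) gives such a CI if two nuisance functions are learned faster than $n^{-1/4}$. Shi et al. (2021) introduced a third nuisance function, the conditional density ratio $\tau^\pi$. They used it to debias repeatedly, so that arbitrarily slow polynomial rates suffice. Their theory requires $\tau^\pi$ to be bounded, which in discrete time forces the state space to be finite. In continuous time, however, $\tau^\pi$ becomes a Green function, and its size depends on the dimension.

This suggests a question: *can deep debiasing give an efficient CI on a continuous state space with no smoothness, function class or nuisance rate assumed?* For controlled diffusions, we show that it can precisely when $\tau^\pi$ is square integrable, and that otherwise no method can.

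**Overview of the Related Literature.** In discrete time the answer is negative even for a single decision with one continuous covariate. If the propensity and the regression are unrestricted, no estimator is uniformly consistent (Robins and Ritov, 1997). If both are $s$-Hölder, root-$n$ estimation requires $s\ge d/4$ (Robins et al., 2009). Higher-order influence functions were developed to reach this limit (Robins et al., 2008).

For diffusions, Jia and Zhou (2022) developed martingale methods for policy evaluation. Mou (2025) bounded the error of on-policy temporal-difference learning with smooth coefficients, and Yao et al. (2026) studied policy learning from off-policy data. Nickl and Ray (2020) obtained efficient inference for the drift and invariant measure of an uncontrolled periodic diffusion. Their proof covers $d\le3$ and needs more than four derivatives of the drift when $d=3$. To our knowledge, neither efficient OPE without smoothness nor a sharp boundary for it has been established for controlled diffusions.

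Several of our tools have precedents. The expansion around an estimated Green function follows Shi et al. (2021). Products over independent samples are used by Newey and Robins (2018) and Kong and Valiant (2018). Negative Sobolev norms for additive functionals go back to Kipnis and Varadhan (1986), and the resulting gain of two dimensions in variance appears in Dalalyan and Reiß (2007) and Mou (2025). Our lower bound adapts the correlated-sign priors of Robins et al. (2009).

**Advances of This Paper.** The proposed CI is:

- **flexible**, as it accepts nuisance estimators with arbitrarily slow polynomial rates on a continuous state space. See Theorem 1.
- **efficient without nuisance assumptions**, as the required rates hold automatically. For $d\le3$ this covers all bounded measurable coefficients, although these cannot be estimated uniformly consistently in $L^2$. With Lipschitz coefficients and target policy it covers $d\le7$. The behavior policy is neither known nor modelled. See Theorem 2.
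- **optimal**, as no efficient CI exists when $d\ge4+4s$, even in a randomized experiment with known design. Without smoothness, the second-order estimator attains the minimax rate in every dimension. See Theorems 3 and 4.

## 2 Preliminaries

We first set up the problem and its efficiency bound. We then revisit the conditional density ratio.

### 2.1 Off-Policy Evaluation in Continuous Time

The state space is the torus $\mathbb R^d/\mathbb Z^d$ and the action set is finite. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(dx)$. The norm of $H^{-1}$, the dual of the Sobolev space $H^1$, is $\|\cdot\|_{-1}$.

We observe $n$ i.i.d. trajectories $(S_t,A_t,R_t)_{0\le t\le1}$ of states, actions and cumulative rewards. With $Z=(S,R)$, they satisfy
$$dZ_t=f_{A_t}(S_t)\,dt+dB_t,\qquad f_a=(b_a,r_a).$$
The drifts $b_a$ and reward rates $r_a$ are unknown. The process $B$ is a standard Brownian motion in $\mathbb R^{d+1}$ for a filtration satisfying the usual conditions, and $W$ denotes its first $d$ coordinates. The action process is adapted, right-continuous and piecewise constant. Its jumps are called *switches*.

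Define the occupation functional $M_a$ and the occupation density $\mu_a$ by
$$M_a(\phi)=\int_0^1 1\{A_t=a\}\phi(S_t)\,dt,\qquad \mathbb E M_a(\phi)=\langle\mu_a,\phi\rangle .$$

The target policy takes action $a$ with probability $\pi_a(x)$. As usual in continuous time (Wang et al., 2020), it induces the averaged coefficients
$$\theta_a=\pi_af_a,\qquad \theta=\sum_a\theta_a=(c,\rho).$$
Given a discount rate $\lambda>0$ and a known reference density $g$, the value is $\eta=\mathbb E\int_0^\infty e^{-\lambda t}\rho(S_t)\,dt$, where now $dS_t=c(S_t)dt+dW_t$ and $S_0\sim g$. Put
$$\mathcal L_c=\lambda-\tfrac12\Delta-c\cdot\nabla,\quad G_c=\mathcal L_c^{-1},\quad V=G_c\rho,\quad v=(\nabla V,1),\quad p=G_c^*g .$$
Thus $V$ is the value function, $p$ is the discounted visitation density, and $\eta=\langle g,V\rangle$. Subtracting the Bellman equations for two bounded coefficients $\theta$ and $\theta'$ gives
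$$V'-V=G_c\{(\theta'-\theta)\cdot v'\},\qquad \eta'-\eta=\langle p,(\theta'-\theta)\cdot v'\rangle.\tag{1}$$

All lemmas assume Conditions (A1)–(A3) of Section 4. These require overlap, limited switching, and Hölder smoothness of order $s\in[0,1]$, where $s=0$ means no smoothness. Constants in $\lesssim$ are uniform over this model class. They do not depend on $n$ or on the grids below, but may depend on the order $m$.

### 2.2 The Efficiency Bound

Perturb $f_a$ in a bounded direction $h_a$. By Girsanov's theorem, the score is $\int_0^1h_{A_t}(S_t)\cdot dB_t$. By (1), the derivative of $\eta$ is $\sum_a\langle\pi_apv,h_a\rangle$. The efficient influence function and the efficiency bound are therefore
$$\Phi=\sum_a\int_0^1 1\{A_t=a\}\frac{\pi_apv}{\mu_a}(S_t)\cdot dB_t,\qquad \sigma^2=\sum_a\int\frac{\pi_a^2p^2|v|^2}{\mu_a}.\tag{2}$$
This bound applies even if the behavior policy is known.

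Fix $\alpha\in(0,1)$ and let $z$ be the upper $\alpha/2$ normal quantile. We call a sequence of intervals $\mathcal C_n$ *efficient over a class* $\mathcal P$ if, for every $\epsilon>0$,
$$\liminf_n\inf_{P\in\mathcal P}P(\eta\in \mathcal C_n)\ge1-\alpha,\qquad \sup_{P\in\mathcal P}P\{\sqrt n\,|\mathcal C_n|>2z\sigma+\epsilon\}\to0 .$$

### 2.3 The Conditional Density Ratio

Shi et al. (2021) define $\tau^\pi$ as the density, relative to the logged distribution, of the discounted visitation law from a given state-action pair. With discount factor $\gamma$, that law has an atom of mass at least $1-\gamma$ at the starting pair. On a discrete space, the squared $L^2$ norm of $\tau^\pi$ is thus at least $(1-\gamma)^2$ times the number of pairs. On a nonatomic space, the density does not exist.

In continuous time the atom disappears. With $G_c(x,y)$ the kernel of $G_c$, the ratio from the starting state $x$ is
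$$\tau^\pi(a,y,x)=\lambda\,\pi_a(y)G_c(x,y)/\mu_a(y).$$

**Lemma 1.** *The function $\tau^\pi$ is square integrable if and only if $d\le3$.*

The same condition decides whether two independent Brownian paths meet (Dvoretzky et al., 1950). This gives an intuition for our results. OPE joins pieces of trajectories logged under different actions, and without smoothness they can be joined only where they cross. The proofs do not use this picture.

## 3 Deeply-Debiased OPE for Diffusions

### 3.1 An Overview of the Procedure

Fix an order $m\ge1$.

**Step 1. Data Splitting.** Set aside auxiliary folds of $n_1$ trajectories each. Their number depends only on $m$. The remaining $n_0\ge n_1$ trajectories form the main fold.

**Step 2. Estimation of Nuisance Functions.** Use auxiliary folds to estimate $\theta_a$ and the inverse occupation density. The estimate $\hat\theta=\sum_a\hat\theta_a$ determines $\hat G,\hat V,\hat v,\hat p$.

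**Step 3. Debias Iteration.** Expand $\eta$ around $\langle g,\hat V\rangle$ to order $m$, and estimate each factor of each term on fresh folds.

**Step 4. Construction of the CI.** Estimate $\sigma^2$ and form a Wald interval.

### 3.2 Debias Iteration

#### 3.2.1 The expansion

Partition the torus into $K^d$ cubes of side $1/K$, where $K$ is a power of two. Let $\mathcal F$ be the space of functions that are affine on each cube, and let $\Pi$ be the orthogonal projection onto it. Operators act coordinatewise on vectors. Define
$$H_a\phi=\Pi(\mu_a\phi)\quad(\phi\in\mathcal F),\qquad \theta_a^K=H_a^{-1}\Pi(\mu_a\theta_a).$$
The Gram operator $H_a$ is block diagonal, with one block per cube. The function $\theta_a^K$ is the $\mu_a$-weighted least-squares fit of $\theta_a$. Let $\eta^K$ and $v^K$ correspond to $\theta^K=\sum_a\theta_a^K$.

The nuisance estimators are functions $\hat\theta_a\in\mathcal F^{d+1}$ and symmetric block-diagonal operators $\Omega_a$ that approximate $H_a^{-1}$. We always require $\|\hat\theta_a\|_\infty$ and $\|\Omega_a\|_{\rm op}$ to be bounded by a fixed constant.

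Put $e_a=\theta_a^K-\hat\theta_a$ and $e=\sum_ae_a$. For $\mathbb R^{d+1}$-valued functions, define
$$\mathcal T_yw=\big(\nabla\hat G(y\cdot w),\,0\big),\qquad \Lambda_j(y_1,\dots,y_j)=\langle\hat p,\;y_1\cdot\mathcal T_{y_2}\cdots\mathcal T_{y_j}\hat v\rangle .$$
By (1), $v^K=\hat v+\mathcal T_ev^K$. Iterating gives the exact identity
$$\eta^K=\langle g,\hat V\rangle+\sum_{j=1}^m\Lambda_j(e,\dots,e)+\langle\hat p,\,e\cdot\mathcal T_e^mv^K\rangle.\tag{3}$$

#### 3.2.2 The $m$-step debias iteration

Let $\mathbb P_{\rm fold}$ denote the average over a fold. Each fold gives an operator $\hat H_a$ on $\mathcal F$ and an element $\hat J_a$ of $\mathcal F^{d+1}$, defined by
$$\langle\phi,\hat H_a\phi'\rangle=\mathbb P_{\rm fold}M_a(\phi\phi'),$$
$$\langle\phi,\hat J_a\rangle=\mathbb P_{\rm fold}\int_0^1 1\{A_t=a\}\,\phi(S_t)\cdot\{\pi_a(S_t)\,dZ_t-\hat\theta_a(S_t)\,dt\}.$$
Their means are $H_a$ and $H_ae_a$. From $k$ folds labelled $0,\dots,k-1$, form
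$$\hat e^{[k]}=\sum_a\sum_{l=0}^{k-1}(I-\Omega_a\hat H_a^{(l)})\cdots(I-\Omega_a\hat H_a^{(1)})\,\Omega_a\hat J_a^{(0)},\tag{4}$$
where the product is empty for $l=0$. With $U_a=I-\Omega_aH_a$, its mean is
$$e^{[k]}=\sum_a(I-U_a^k)e_a .$$

Our estimator is
$$\hat\eta^{(m)}=\langle g,\hat V\rangle+\sum_{j=1}^m\Lambda_j\big(\hat e_1^{[m+1-j]},\dots,\hat e_j^{[m+1-j]}\big).$$
Every copy of (4) uses its own folds. The main fold supplies $\hat J_a^{(0)}$ in the term $j=1$. The case $m=1$ is an analogue of DRL, and $m=2$ is an analogue of the triply robust estimator of Shi et al. (2021).

For a block-diagonal operator $U$, let $|U|$ be the function that equals, on each cube, the operator norm of its block. Define the nuisance errors
$$\varepsilon=K^{-1}+\sum_a\big(\|\hat\theta_a-\theta_a\|_{-1}+\big\||U_a|\big\|\big),\qquad \varepsilon_\infty=\varepsilon+\sum_a\|U_a\|_{\rm op}.$$
Also put
$$D=\max(d,3),\qquad \beta=2/(d+2),\qquad \delta^2=K^{D-2}/n_1 .$$
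In the next two lemmas, moments are conditional on the nuisance estimators.

**Lemma 2.** *For $0\le s<1$ and fixed $m$,*
$$|\mathbb E\hat\eta^{(2)}-\eta|\lesssim K^{-1-2s}+\varepsilon^2,\qquad |\mathbb E\hat\eta^{(m)}-\eta|\lesssim K^{-1-2s}+\varepsilon_\infty^{\beta\lfloor m/4\rfloor}.$$

**Lemma 3.** *We have $\operatorname{Var}\hat\eta^{(2)}\lesssim(1+\delta^2)/n_1$. If $\delta\le1$ and $\bar\Phi$ is the average of $\Phi$ over the main fold, then for fixed $m$,*
$$\mathbb E\big|\hat\eta^{(m)}-\mathbb E\hat\eta^{(m)}-\bar\Phi\big|^2\lesssim(\varepsilon^\beta+\delta^2)/n_1 .$$

With i.i.d. covariates, the truncation bias is $K^{-2s}$ and the relative excess variance is $K^d/n$. Here, for $d\ge3$, they are $K^{-1-2s}$ and $K^{d-2}/n$. Both can be made negligible when $d-2<2(1+2s)$, that is, when $d<4+4s$.

### 3.3 Learning the Nuisance Functions

Let $L$ be the largest power of two not exceeding $\min(K,n_1^{1/D})$. The first two estimators use the coarser cubes $Q$ of side $1/L$.

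**The Occupation Density.** On $Q$, let $\hat\mu_a$ be $L^d\,\mathbb P_{\rm fold}M_a(1_Q)$, clipped to $[1/C_0,C_0]$. Here $C_0$ is the constant in (A1)–(A3).

**The Coefficients.** Using a second fold, let $\tilde\theta_a$ be given on $Q$ by
$$L^d\hat\mu_a^{-1}\,\mathbb P_{\rm fold}\int_0^11\{A_t=a,\,S_t\in Q\}\,\pi_a(S_t)\,dZ_t .$$
Let $\hat\theta_a$ be its $H^{-1}$-projection onto the convex set of functions that are constant on each $Q$ and bounded by $C_0$.

**The Inverse Gram Operator.** The *histogram version* of $\Omega_a$ is multiplication by $1/\hat\mu_a$. For the *median version*, split a third fold into $\lceil\log^2n\rceil$ equal groups and compute $\hat H_a$ on each. Take entrywise medians in a cubewise orthonormal basis, clip the eigenvalues to $[1/C_0,C_0]$, and invert.

**Lemma 4.** *We have $\mathbb E\|\hat\mu_a-\mu_a\|^2+\mathbb E\|\hat\theta_a-\theta_a\|_{-1}^2\lesssim L^{-2}$. The histogram version satisfies $\mathbb E\varepsilon^2\lesssim L^{-2}$. If $n_1=\lfloor n/\log n\rfloor$ and $\delta\le1$, the median version satisfies $\|U_a\|_{\rm op}\lesssim\delta\log n$ with probability tending to one uniformly.*

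Lemma 4 needs no smoothness, for two reasons. Bounded functions can be learned in the weak norm $H^{-1}$. Moreover, $\mu_a$ always has one derivative, however rough the behavior policy is (Lemma 7).

### 3.4 Construction of the CI

Let $\hat\sigma^2=\sum_a\int\pi_a^2\hat p^2|\hat v|^2/\hat\mu_a$. The proposed CI is $\hat\eta^{(m)}\pm z\hat\sigma/\sqrt n$.

## 4 Flexibility, Efficiency and Optimality

Fix $C_0>2$ and $s\in[0,1]$. Let $\mathcal P_s$ be the class of data distributions satisfying the following conditions.

(A1) $1/C_0\le\mu_a\le C_0$ for each $a$. Both $g$ and the density of $S_0$ are at most $C_0$.

(A2) For every stopping time $T\le1$, the expected number of switches in $[T,1]$, given the history at $T$, is at most $C_0$.

(A3) The functions $f_a$ and $\pi_a$ are measurable and bounded by $C_0$. If $s>0$, their $s$-Hölder seminorms are also at most $C_0$.

Condition (A1) is a two-sided overlap condition. Condition (A2) holds if the number of switches is bounded, or if switches occur with bounded intensity. The timing and choice of actions may otherwise depend on the past in any way. We assume neither stationarity nor mixing.

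**Theorem 1 (Flexibility).** *Suppose $d<4+4s$. Take $n_1=\lfloor n/\log n\rfloor$ and $K\asymp n^\nu$, where*
$$\frac1{2+4s}<\nu<\frac1{D-2}.$$
*Suppose that for some $\alpha_1>0$, $\varepsilon_\infty\le n^{-\alpha_1}$ with probability tending to one uniformly over $\mathcal P_s$. If $\alpha_1\beta\lfloor m/4\rfloor>1/2$, then*
$$\sqrt n\,(\hat\eta^{(m)}-\eta)/\hat\sigma\ \xrightarrow{d}\ N(0,1)$$
*uniformly over $\mathcal P_s$, and the proposed CI is efficient over $\mathcal P_s$.*

**Theorem 2 (Efficiency).** *If $d<4+4s$, the estimators of Section 3.3 with the median version meet the condition of Theorem 1, for some $\alpha_1$ depending only on $d$ and $\nu$. Hence an efficient CI over $\mathcal P_s$ exists. If $d\le3$, the choice $m=2$, $K\asymp n^{2/3}$ with the histogram version is already efficient over $\mathcal P_0$.*

For the converse, take two actions, $\pi_1=\pi_2=1/2$ and $g=1$. A *switchback design* draws $S_0$ uniformly and draws the action schedule independently of $(S_0,B)$. We require at most $C_0$ switches, and that the expected time $\bar\mu_a$ spent on each action exceed $1/C_0$. The ordinary A/B test, which draws one action by a fair coin and keeps it, is an example.

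**Theorem 3 (Impossibility).** *Suppose $d\ge4+4s$, and fix any known switchback design. No CI is efficient over the members of $\mathcal P_s$ with that design. For the A/B test, moreover,*
$$\inf_{\hat\eta}\sup_P\mathbb E|\hat\eta-\eta|\gtrsim n^{-(2+4s)/(d+4s)}.$$

**Theorem 4 (Minimax Rate).** *For every $d$, take $n_1\asymp n$, $K\asymp n^{2/D}$ and the histogram version. Then*
$$\sup_{\mathcal P_0}\mathbb E|\hat\eta^{(2)}-\eta|\lesssim n^{-\min(1/2,\,2/d)}.$$
*For the target in Theorem 3, no estimator has a better rate.*

Thus at $d=4$ the root-$n$ rate is attainable but the efficiency bound is not. Lemma 1 and Theorems 2 and 3 answer the question in the introduction.

**Corollary 1.** *With two actions, the following are equivalent: (i) every target policy and reference density admit an efficient CI over $\mathcal P_0$; (ii) $\tau^\pi$ is square integrable; (iii) $d\le3$.*

## 5 Discussion

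### 5.1 Scope of the Model

We assume a periodic state space, identity noise covariance and continuous observation. The procedure uses the constant $C_0$. We have not treated discretely sampled paths or actions that change the noise, and we have not studied finite-sample performance.

### 5.2 Particular Target Policies

The upper bounds hold for every target policy satisfying (A3). The lower bounds use a policy that mixes two actions. A fixed deterministic policy with a smooth decision boundary may have a larger critical dimension.

### 5.3 Higher Smoothness

For $s>0$ and $d>4+4s$, we do not know whether the rate in Theorem 3 is attainable. For $s>1$, roughness of the behavior policy limits the smoothness of $\mu_a$ and may change the threshold.

## Appendix

### A.1 Analytic Estimates and Proof of Lemma 1

**Lemma 5.** *Let $1<q<\infty$. Uniformly over $\|c\|_\infty\lesssim1$, the map $\mathcal L_c:W^{2,q}\to L^q$ has a bounded inverse, and $G_c,G_c^*:W^{-1,q}\to W^{1,q}$ are bounded.*

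*Proof.* By the Calderón–Zygmund theorem, $\mathcal L_0$ is an isomorphism. Its compact perturbation $\mathcal L_c$ has Fredholm index zero and satisfies
$$\|F\|_{W^{2,q}}\lesssim\|\mathcal L_cF\|_{L^q}+\|F\|_{W^{1,q}}.$$
If $\mathcal L_cF=0$, repeated Sobolev embedding gives $F\in W^{2,q'}$ for all finite $q'$. By the Itô–Krylov formula (Krylov, 1980, §2.10), $e^{-\lambda t}F(S_t)$ is then a martingale under drift $c$, so $F=0$. Hence $\mathcal L_c$ is invertible.

Suppose the bound were not uniform. Then there would be $c_k,F_k$ with $\|F_k\|_{W^{2,q}}=1$ and $\mathcal L_{c_k}F_k\to0$. Along a subsequence, $c_k\to c$ weakly-$*$, and $F_k\to F$ weakly in $W^{2,q}$ and strongly in $W^{1,q}$. The display gives $F\ne0$, while $\mathcal L_cF=0$. This is a contradiction.

The last claim follows from $G_c=G_0+G_c(c\cdot\nabla G_0)$ and duality. ∎

It follows that $p$ and $v$ are bounded in every $W^{1,q}$, and hence in $L^\infty$. The same holds for $\hat p,\hat v,v^K$. Since $\int p=1/\lambda$ and $|v|\ge1$, we also have $\sigma\asymp1$.

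*Proof of Lemma 1.* By (A1), $\tau^\pi$ is square integrable exactly when $G_c$ is Hilbert–Schmidt. By Lemma 5, $\mathcal L_0G_c$ is an isomorphism of $L^2$, so we may take $c=0$. The condition becomes $\sum_{k\in\mathbb Z^d}(1+|k|^2)^{-2}<\infty$, which is $d\le3$. ∎

**Lemma 6.** *Let $q=2d+1$ and $\|y\|_\infty\lesssim1$.*

*(a) $\|wy\|_{-1}\lesssim\|w\|_{W^{1,q}}\|y\|_{-1}$.*

*(b) $\|wy\|_{-1}\lesssim\|w\|_{H^1}\|y\|_{-1}^\beta$.*

*(c) If $w$ is supported in a cube of side $1/K$, then $\|w\|_{-1}^2\lesssim K^{D-2-d}\|w\|^2$.*

*(d) If $\xi\in\mathcal F^{d+1}$ is random and $\mathbb E\langle\phi,\xi\rangle^2\lesssim\|\phi\|^2/n_1$ for all $\phi$, then $\mathbb E\|\xi\cdot w\|_{-1}^2\lesssim\delta^2\|w\|^2$ for each fixed $w$.*

*Proof.* (a) We have $W^{1,q}\subset L^\infty$ and $H^1\subset L^{2q/(q-2)}$. So multiplication by $w$ is bounded on $H^1$, and by duality on $H^{-1}$.

(b) Mollify $w$ at scale $h\le1$. Then $\|w-w_h\|\lesssim h\|w\|_{H^1}$ and $\|w_h\|_{W^{1,\infty}}\lesssim h^{-d/2}\|w\|_{H^1}$. Apply (a) to $w_h$ and take $h=\min(1,\|y\|_{-1}^\beta)$.

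(c) Hölder's inequality gives $\langle w,\phi\rangle\le\|w\|K^{-d(1/2-1/r)}\|\phi\|_{L^r}$. Use $H^1\subset L^r$ with $r=2$, $4$ and $2d/(d-2)$ for $d=1$, $d=2$ and $d\ge3$, respectively.

(d) Take a cubewise orthonormal basis $(\phi_k)$ of $\mathcal F^{d+1}$, so that $|\phi_k|\lesssim K^{d/2}$. The expectation is $\lesssim n_1^{-1}\sum_k\|\phi_k\cdot w\|_{-1}^2$. Now apply (c). ∎

For two bounded coefficients, $p'-p=-G_c^*\operatorname{div}\{(c'-c)p'\}$. Also $G_c^*:H^{-2}\to L^2$ is bounded by Lemma 5. Together with (1) and Lemma 6(a), this yields
$$\|p'-p\|+\|v'-v\|\lesssim\|\theta'-\theta\|_{-1}.\tag{5}$$

### A.2 The Logged Occupation Measure

**Lemma 7.** *(a) For bounded $h$, $\mathbb EM_a(h)^2\lesssim\int|h|\,|G_0h|$. This is $\lesssim\|h\|\,\|h\|_{-1}$ in general, and $\lesssim\|h\|_{-1}^2$ if $h\ge0$.*

*(b) The distribution $-\frac12\Delta\mu_a+\operatorname{div}(b_a\mu_a)$ is a signed measure of total variation at most $C_0+2$. Moreover, $\|\mu_a\|_{H^1}\lesssim1$.*

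*Proof.* (a) Both sides are continuous in $h\in L^2$, so take $h$ smooth. Put $F=G_0h$ and $\mathcal E=\int|hF|$. Then $\|F\|_{H^1}^2\lesssim\mathcal E$, and
$$dF(S_t)=(\lambda F-h+b_{A_t}\cdot\nabla F)(S_t)\,dt+\nabla F(S_t)\cdot dW_t .\tag{6}$$
Let $F^*=\sup_t|F(S_t)|$. Itô's formula for $F^2$, Condition (A1) and the Burkholder–Davis–Gundy (BDG) inequality give
$$\mathbb EF^{*2}\lesssim\mathcal E+(\mathcal E\,\mathbb EF^{*2})^{1/2}.$$
Hence $\mathbb EF^{*2}\lesssim\mathcal E$.

Let $\Xi$ be the sum of $|F(S_t)|$ over switching times. We bound it by a classical argument for increasing processes (cf. Garsia, 1973). Let $Y\ge0$ be right-continuous and adapted. Apply (A2) at the first time $Y$ exceeds a level, and integrate over levels. This gives
$$\mathbb E\sum_{\text{switches }t}Y_t\le C_0\,\mathbb E\sup_tY_t .$$
Let $\Xi_k=\min(\Xi,k)$ and take $Y_t=|F(S_t)|\,\mathbb E(\Xi_k\mid\text{history at }t)$. Optional sampling and Doob's inequality give
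$$\mathbb E\Xi_k^2\le\mathbb E\,\Xi\,\Xi_k\le2C_0(\mathbb EF^{*2}\,\mathbb E\Xi_k^2)^{1/2}.$$
Letting $k\to\infty$, we get $\mathbb E\Xi^2\lesssim\mathcal E$.

Now integrate (6) against $1\{A_t=a\}$. The left side telescopes and is at most $2F^*+\Xi$ in absolute value. Every term on the right other than $-M_a(h)$ has second moment $\lesssim\|F\|_{H^1}^2$. This proves the first bound. The other two follow because $\|G_0h\|\lesssim\|h\|_{-1}$ and $G_0$ preserves positivity.

(b) For smooth $\phi$, the same telescoping gives
$$|\langle\mu_a,\tfrac12\Delta\phi+b_a\cdot\nabla\phi\rangle|\le(C_0+2)\|\phi\|_\infty ,$$
which is the first claim. Take $\phi=k*k*\mu_a$ for a symmetric mollifier $k$. Then $\|\nabla k*\mu_a\|^2\lesssim\|\nabla k*\mu_a\|+1$ uniformly in $k$, which proves the second. ∎

Lemmas 6(c) and 7(a) show that for a cube $Q$ of side $1/K$,
$$\mathbb EM_a(1_Q)^2\lesssim K^{D-2-2d}.\tag{7}$$
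So each entry of $\hat H_a$ in a cubewise orthonormal basis has variance $\lesssim\delta^2$.

We also use that the supremum and the root mean square of an affine function on a cube are comparable. Consequently $\Pi$ and bounded block-diagonal operators are bounded on $L^\infty$, and $|U\phi|\lesssim|U|\,\|\phi\|_\infty$ pointwise.

### A.3 Proof of Lemma 2

**Part 1: truncation.** Let $\vartheta_a=\theta_a^K-\theta_a$. The weighted projection fixes $\mathcal F$ and is bounded on $L^\infty$, so $\|\vartheta_a\|_\infty\lesssim K^{-s}$.

Denote cube averages by $\langle\cdot\rangle_K$. Since $\mu_a\vartheta_a$ is orthogonal to $\mathcal F$,
$$\langle\phi,\vartheta_a\rangle=\big\langle\phi-\langle\phi\rangle_K,\vartheta_a\big\rangle+\big\langle\langle\phi\rangle_K(1-\mu_a/\langle\mu_a\rangle_K),\vartheta_a\big\rangle .$$
Poincaré's inequality and Lemma 7(b) give $\|\vartheta_a\|_{-1}\lesssim K^{-1-s}$. By (1) and (5),
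$$\eta^K-\eta=\sum_a\langle pv,\vartheta_a\rangle+O(K^{-1-2s}).$$
We show that the sum is also $O(K^{-1-2s})$. If $s=0$, this holds because $pv\in H^1$.

Let $0<s<1$. By orthogonality, it suffices to approximate $pv/\mu_a$ from $\mathcal F^{d+1}$ with $L^1$ error $O(K^{-1-s})$. Write
$$[Y]_s=\|Y\|_{L^1}+\sup_h|h|^{-s}\|Y(\cdot+h)-Y\|_{L^1}$$
for the norm of the Besov space $B^s_{1,\infty}$. Call $F$ *regular* if $\|F\|_\infty+\|F\|_{H^1}+[\nabla F]_s\lesssim1$.

Each of $\mu_a$, $p$ and $\partial_iV$ is bounded in $L^\infty\cap H^1$. Each solves $\mathcal L_0F=\operatorname{div}Y+\mathfrak m$ for a measure $\mathfrak m$ of bounded variation. Here $Y$ is $-b_a\mu_a$, $-cp$, or $\theta\cdot v$ times the $i$th unit vector, respectively. In each case $Y$ is a sum of products of an $s$-Hölder function with a function in $L^\infty\cap H^1$, so $[Y]_s\lesssim1$. Finite measures belong to $B^0_{1,\infty}$, and $G_0$ raises the Besov index by two (Schmeisser and Triebel, 1987, Chapter 3). Hence all three functions are regular.

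If $F$ is regular and $w$ is bounded in $L^\infty\cap H^1$, then $[w\nabla F]_s\lesssim1$, because
$$\|\{w(\cdot+h)-w\}\nabla F\|_{L^1}\le|h|\,\|\nabla w\|\,\|\nabla F\|.$$
By the product and quotient rules, each coordinate $F$ of $pv/\mu_a$ is therefore regular. Let $\phi\in\mathcal F$ have the same mean and mean gradient as $F$ on each cube. The $L^1$ Poincaré inequality gives
$$\|F-\phi\|_{L^1}\lesssim K^{d-1}\int_{|h|\le\sqrt d/K}\|\nabla F(\cdot+h)-\nabla F\|_{L^1}\,dh\lesssim K^{-1-s}.$$
Thus $|\eta^K-\eta|\lesssim K^{-1-2s}$.

**Part 2: operator bounds.** Let $y^c$ denote the first $d$ coordinates of $y$, and put $\mathcal S_y\psi=-\hat G^*\operatorname{div}(\psi y^c)$. Then
$$\langle\psi,y\cdot\mathcal T_{y'}w\rangle=\langle\mathcal S_y\psi,y'\cdot w\rangle.$$
Lemma 5 gives
$$\begin{aligned}\|\mathcal T_yw\|_{H^1}&\lesssim\|y\cdot w\|,&\|\mathcal T_yw\|&\lesssim\|y\cdot w\|_{-1},\\ \|\mathcal S_y\psi\|_\infty&\lesssim\|\psi y\|_\infty,&\|\mathcal S_y\psi\|&\lesssim\|\psi y\|_{-1}.\end{aligned}\tag{8}$$

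Call $y$ *small* if $\|y\|_\infty\lesssim1$ and $\|y\|_{-1}\lesssim\varepsilon$. Note that $\varepsilon\le\varepsilon_\infty\lesssim1$. By Part 1, each $e_a$ is small. Since $\|U_a^ke_a\|\lesssim\varepsilon$ for $k\ge1$, each $e^{[k]}$ is small too. For small $y$, (8) and Lemma 6(a,b) give
$$\|\mathcal T_y\hat v\|+\|\mathcal T_yv^K\|+\|\mathcal S_y\hat p\|\lesssim\varepsilon,\qquad\|\mathcal T_y^2w\|\lesssim\varepsilon^\beta\|w\|.\tag{9}$$

**Part 3: the bias.** By independence of the folds and (3),
$$\mathbb E\hat\eta^{(m)}-\eta^K=\sum_{j=1}^m\big\{\Lambda_j(e^{[m+1-j]},\dots,e^{[m+1-j]})-\Lambda_j(e,\dots,e)\big\}-\langle\hat p,e\cdot\mathcal T_e^mv^K\rangle .$$

Let $m=2$. The term $j=1$ is $\lesssim\sum_a\int|U_a|^2\lesssim\varepsilon^2$. With $y=e^{[1]}-e$, we have $\|y\|\lesssim\varepsilon$, and the term $j=2$ equals
$$\langle\hat py,\mathcal T_{e^{[1]}}\hat v\rangle+\langle\mathcal S_e\hat p,y\cdot\hat v\rangle.$$
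The last inner product equals $\langle\mathcal S_e\hat p,e\cdot\mathcal T_ev^K\rangle$. By (9), all of these are $O(\varepsilon^2)$.

For general $m$, the last inner product is $O(\varepsilon^{\beta\lfloor m/2\rfloor})$. By multilinearity, the $j$th term is $O(\varepsilon_\infty^{m+1-j})$. By (9), it is also $O(\varepsilon^{\beta\lfloor(j-1)/2\rfloor})$. Use the former bound for $j\le m/2+1$ and the latter otherwise. ∎

### A.4 Proof of Lemma 3

**Part 1: covariance of (4).** Fix an action and drop its subscript on $\Omega,H,U,\hat J$. Write
$$I-\Omega\hat H^{(l)}=U+N_l,\qquad\Omega\hat J^{(0)}=y_0+\xi,\qquad y_0=(I-U)e_a.$$
The function $y_0$ is small, and $\xi,N_1,N_2,\dots$ are independent and centred. For fixed $\phi,y\in\mathcal F^{d+1}$,
$$\mathbb E\langle\phi,\xi\rangle^2\lesssim\frac{\|\phi\|^2}{n_1},\qquad\mathbb E\langle\phi,N_ly\rangle^2\lesssim\frac{\|\Omega\phi\cdot y\|^2}{n_1},\qquad\mathbb E\|N_l^*\phi\|^2\lesssim\delta^2\|\phi\|^2.\tag{10}$$
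The first two bounds follow from Itô's isometry, Cauchy–Schwarz and (A1). The third follows from (7), block by block.

Expand the products in (4). In each random term, condition on all but the rightmost random factor and apply the first or second bound in (10). The function to its right, if any, is deterministic and bounded. Then apply the third bound to each remaining random factor. This gives
$$\operatorname{Var}\langle\phi,\hat e^{[k]}\rangle\lesssim(1+\delta^2)^{k-1}\|\phi\|^2/n_1.\tag{11}$$

**Part 2: terms with $j\ge2$.** Assume $\delta\le1$ or $m=2$. Write the arguments of $\Lambda_j$ as $y+\xi_i$, where $y=e^{[m+1-j]}$. By (11), each $\xi_i$ satisfies the hypothesis of Lemma 6(d). So (8) gives $\mathbb E\|\mathcal T_{\xi_i}w\|^2\lesssim\delta^2\|w\|^2$.

Expand $\Lambda_j$. A term whose first random argument is the $i$th has the form $\langle\psi,\xi_i\cdot w\rangle$. Here $\psi=\mathcal S_y^{i-1}\hat p$ is bounded and $w$ is independent of $\xi_i$. Its second moment is $\lesssim\mathbb E\|\psi w\|^2/n_1$. There are three cases.

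- If $w$ is random, then $\mathbb E\|w\|^2\lesssim\delta^2$.
- If $w$ is deterministic and $i<j$, then $\|w\|\lesssim\varepsilon$ by (9).
- If $i=j$, then $w=\hat v$ is bounded and $\|\psi\|\lesssim\varepsilon$ by (9).

Hence the $j$th term has variance $\lesssim(\varepsilon^2+\delta^2)/n_1$. Together with (11) for $j=1$, this proves the first claim.

**Part 3: the linear term.** Let $\delta\le1$, and use the expansion of Part 1 with the bounded function $\phi=\Pi(\hat p\hat v)$. Terms with at least two random factors have second moment $\lesssim\delta^2/n_1$. Terms with one random factor and at least one factor $U$ have second moment $\lesssim\varepsilon^2/n_1$, because $U$ and $U^*$ map bounded functions to functions of $L^2$ norm $O(\varepsilon)$. Only $\langle\phi,\xi\rangle$ and, for $m\ge2$, $\langle\phi,N_1y_0\rangle$ remain.

Let $F=pv/\mu_a$, which is bounded in $H^1\cap L^\infty$. Using $\Omega=(I-U)H^{-1}$ and (5),
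$$\|\Omega\phi-F\|\lesssim\varepsilon+\|H^{-1}\Pi(\mu_aF)-F\|\lesssim\varepsilon .$$
The last step uses Poincaré's inequality and $K^{-1}\le\varepsilon$.

The variable $\langle\phi,\xi\rangle$ is the centred main-fold average of
$$\int_0^11\{A_t=a\}(\pi_a\Omega\phi)(S_t)\cdot dB_t+M_a\{\Omega\phi\cdot(\theta_a-\hat\theta_a)\}.$$
The stochastic integral differs from the $a$th summand of $\Phi$ by a variable with second moment $\lesssim\varepsilon^2$.

The second summand, and also $-\langle\phi,N_1y_0\rangle$, contribute centred averages of $M_a(\Omega\phi\cdot y)$ with $y$ small. By Lemma 6(b),
$$\|\Omega\phi\cdot y\|_{-1}\lesssim\varepsilon+\|F\cdot y\|_{-1}\lesssim\varepsilon^\beta.$$
By Lemma 7(a), these averages have variance $\lesssim\varepsilon^\beta/n_1$. Summing over actions and adding Part 2 completes the proof. ∎

### A.5 Proof of Lemma 4

Before clipping, $\hat\mu_a$ has squared $L^2$ bias $\lesssim L^{-2}$ by Lemma 7(b). Its variance is $\lesssim L^{D-2}/n_1\le L^{-2}$ by (7). Clipping does not increase the error. For the histogram version, $|U_a|$ is at most a constant times the cube average of $|\hat\mu_a-\mu_a|$. So $\big\||U_a|\big\|\lesssim\|\hat\mu_a-\mu_a\|$.

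Let $\bar\theta_a$ be the cube average of $\theta_a$ on the coarse grid. Poincaré's inequality gives $\|\bar\theta_a-\theta_a\|_{-1}\lesssim1/L$. Given $\hat\mu_a$, the mean of $\tilde\theta_a$ is the cube average of $\mu_a\theta_a/\hat\mu_a$. This lies within $O(\|\hat\mu_a-\mu_a\|)$ of $\bar\theta_a$ in $L^2$.

The centred part of $\tilde\theta_a$ satisfies the hypothesis of Lemma 6(d) on the coarse grid, as in (10). Its mean squared $H^{-1}$ norm is therefore $\lesssim L^{D-2}/n_1\le L^{-2}$. Projection onto a convex set containing $\bar\theta_a$ does not increase the distance to $\bar\theta_a$. This proves the first two claims.

For the median version, Chebyshev's inequality shows that each group estimates a given entry within $C\delta\log n$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $\exp(-\log^2n/8)$. There are $O(K^d)=O(n^d)$ entries, so all succeed with probability tending to one. Clipping eigenvalues does not increase the Frobenius error of a block, and the inverses are bounded. ∎

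### A.6 Proofs of Theorems 1 and 2, and the Upper Bound in Theorem 4

If $s=1$, replace it by a slightly smaller value for which $\nu>1/(2+4s)$ still holds. The choice of $\nu$ makes $K^{-1-2s}=o(n^{-1/2})$ and makes $\delta$ polynomially small.

By Lemma 2, the conditional bias is $o_P(n^{-1/2})$. By Lemma 3 and $n/n_1\asymp\log n$,
$$\hat\eta^{(m)}-\eta=\bar\Phi+o_P(n^{-1/2})$$
uniformly over $\mathcal P_s$. The variable $\Phi$ has mean zero, variance $\sigma^2\asymp1$ and a bounded fourth moment. Since $n_0/n\to1$, the Berry–Esseen theorem gives uniform normality. By (5), Lemma 4 and boundedness, $\hat\sigma\to\sigma$ uniformly in probability. This proves Theorem 1.

By Lemma 4 and Markov's inequality, the median version allows any
$$0<\alpha_1<\min\big[\nu,\ 1/D,\ \{1-\nu(D-2)\}/2\big].$$
If $d\le3$ and $K\asymp n^{2/3}$, the histogram version has $\varepsilon^2=O_P(n_1^{-2/3})=o_P(n^{-1/2})$. The argument above then applies with the first bound of Lemma 2. This proves Theorem 2.

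With the choices in Theorem 4, Lemmas 2–4 give
$$\mathbb E|\hat\eta^{(2)}-\eta|\lesssim K^{-1}+n^{-2/D}+n^{-1/2}+K^{(D-2)/2}/n\lesssim n^{-1/2}+n^{-2/D}.$$
This is the stated upper bound. ∎

### A.7 Proof of Theorem 3 and the Lower Bound in Theorem 4

We hide a correlation between the drift under one action and the reward under the other. The target policy uses both actions at each location, so the correlation changes its value. The data reveal it only where both actions were logged in the same cube. Parts 1–5 assume $d\ge4+4s$.

**Part 1: construction.** Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\int\psi^2=1$. Let $\psi_j(x)=\psi(Kx-j)$ be its copy on the $j$th cube, and let $\kappa=\kappa_0K^{-s}$ for a small constant $\kappa_0$. Set
$$\sigma_0^2=\sum_a\frac1{4\lambda^2\bar\mu_a},\qquad h_a=\frac1{2\lambda\sigma_0\bar\mu_a},$$
so that $\sum_a\bar\mu_ah_a^2=1$. For signs $\xi_j,\zeta_j$ and a real number $u$, define
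$$\Psi=\frac\kappa K\sum_j\xi_j\psi_j,\qquad r^\circ=\kappa\sum_j\zeta_j\psi_j,$$
$$b_1=\nabla\Psi,\qquad b_2=0,\qquad r_1=\frac{uh_1}{\sqrt n},\qquad r_2=r^\circ+\frac{uh_2}{\sqrt n}.$$

The two actions have invariant measures $e^{2\Psi}dx$ and $dx$. A density lying between two multiples of an invariant density stays between them. There are at most $C_0$ switches. So, given the schedule, the density of $S_t$ is $1+O(\kappa/K)$ uniformly.

Consequently $\mu_a\to\bar\mu_a$ uniformly as $K\to\infty$. For $|u|\le n^{1/4}$ and large $n$ and $K$, all these models belong to $\mathcal P_s$. Also $\|r^\circ\|_{-1}+\|\nabla\Psi\|_{-1}\lesssim\kappa/K$. Comparing with $\theta=0$ in (5) shows that $\sigma\to\sigma_0$ uniformly over them.

**Part 2: the value.** We have $\eta=\eta^\circ+u\sigma_0/\sqrt n$, where $\eta^\circ$ is the value at $u=0$. The target drift $\nabla\Psi/2$ has invariant density
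$$w=e^\Psi\Big/\!\int e^\Psi=1+\Psi+O(\kappa^2/K^2).$$
At $u=0$, invariance gives $\lambda\langle w,V\rangle=\langle w,r^\circ\rangle/2$, and Lemma 5 gives $\|V\|\lesssim\kappa/K$. Hence
$$\eta^\circ=\frac{\langle w,r^\circ\rangle}{2\lambda}+\langle1-w,V\rangle=\frac{\kappa^2}{2\lambda K}\Big\{K^{-d}\sum_j\xi_j\zeta_j+O(K^{-1})\Big\}.$$

For $\varrho\in\{0,1/2\}$, draw the pairs $(\xi_j,\zeta_j)$ independently with probabilities $(1+\varrho\xi_j\zeta_j)/4$. Let $\mathbb Q_\varrho$ be the resulting mixture. Under it,
$$\eta^\circ=\frac{\kappa^2}{2\lambda K}\{\varrho+o_P(1)\}.\tag{12}$$

**Part 3: divergence.** Fix $u$. With sums taken over the $n$ trajectories, put
$$X_j=\sum\int1\{A_t=1\}\frac\kappa K\nabla\psi_j(S_t)\cdot dS_t,$$
$$X_j'=\sum\int1\{A_t=2\}\,\kappa\psi_j(S_t)\Big(dR_t-\frac{uh_2}{\sqrt n}dt\Big).$$
Let $\ell_j,\ell_j'$ be their quadratic variations. The supports of the $\psi_j$ are disjoint, so the Girsanov likelihood depends on the signs only through $\prod_j\exp(\xi_jX_j+\zeta_jX'_j)$. For the laws of the data, it follows that
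$$\frac{d\mathbb Q_{1/2}}{d\mathbb Q_0}=\prod_j\big(1+\tfrac12\tanh X_j\tanh X_j'\big).$$

Under $\mathbb Q_0$, condition on the $\xi_j$ and on all states and actions. Then $X'_j$ is distributed as $\zeta_j\ell'_j+N(0,\ell_j')$, which is symmetric. We use two elementary inequalities:
$$\tanh^2(x+y)\le2x^2+2|y|,\qquad-\log(1+x)\le-x+x^2\quad(|x|\le1/2).$$
The first shows that the conditional mean of $\tanh^2X_j'$ is at most $4\ell_j'$. Let $N_j=X_j-\xi_j\ell_j$ be the martingale part of $X_j$. Then
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_{1/2})\le\sum_j\mathbb E\,\ell_j'\tanh^2X_j\le2\sum_j\mathbb E\,\ell_j'(N_j^2+\ell_j).$$

Expand the right side over trajectories, which are independent given the signs. Terms containing the martingales of two different trajectories vanish, because one of them is centred and independent of the other factors.

Let $O_j$ be the time one trajectory spends in cube $j$. Its contributions to $\ell_j$ and $\ell'_j$ are $O(\kappa^2O_j)$. We have $\mathbb EO_j\lesssim K^{-d}$, and $\mathbb EO_j^2\lesssim K^{-d-2}$ by (7). Each remaining term involving two trajectories is $\lesssim\kappa^4(\mathbb EO_j)^2$. Each term involving one is $\lesssim\kappa^4\mathbb EO_j^2$, by Cauchy–Schwarz and BDG. Therefore
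$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_{1/2})\lesssim\kappa^4\big(n^2K^{-d}+nK^{-2}\big).\tag{13}$$
For the A/B test the second term is absent, since no trajectory uses both actions.

The bound (13) persists if $u$ is drawn independently from a common prior. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$.

**Part 4: the rate.** For the A/B test, take $u=0$ and $K\asymp n^{2/(d+4s)}$. Then the divergence is bounded. By (12), the values under the two mixtures are separated by order
$$K^{-1-2s}\asymp n^{-(2+4s)/(d+4s)}.$$
Thresholding an estimator halfway between them gives a test, and the stated lower bound follows.

**Part 5: no efficient CI.** Take any switchback design and $K\asymp n^{1/(2+4s)}$. Since $d\ge4+4s$, both terms in (13) are bounded. Also $\kappa^2/K\asymp n^{-1/2}$. We show that an efficient CI would give a consistent test, in the spirit of Hájek (1972).

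Draw $u$ from a centred normal law with variance $n^{1/4}$. Then $|u|\le n^{1/4}$ with probability tending to one. Given the signs, the likelihood of $u$ is proportional to $\exp(uY-u^2I_n/2)$, where
$$Y=Y'-\frac{h_2}{\sqrt n}\sum M_2(r^\circ),\qquad Y'=\frac1{\sqrt n}\sum\int h_{A_t}\,dR_t,$$
$$I_n=\frac1n\sum\int h_{A_t}^2\,dt=1+O_P(n^{-1/2}).$$
Given the signs and the data, $u$ is normal with mean $Y/(I_n+n^{-1/4})$ and variance $1/(I_n+n^{-1/4})$. Since $Y=O_P(n^{1/8})$, the conditional law of $Y-u$ is within $o_P(1)$ of $N(0,1)$ in total variation.

Suppose an efficient CI exists, with midpoint $\bar\eta$. Put
$$\Delta_n=\sqrt n(\bar\eta-\eta^\circ)/\sigma_0-Y.$$
This is a function of the signs and the data, and $\sqrt n(\bar\eta-\eta)/\sigma_0=\Delta_n+Y-u$. Let $\Gamma(x)=\Pr\{|x+N(0,1)|\le z\}$. Uniform coverage, the length bound and $\sigma\to\sigma_0$ imply, under either mixture,
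$$1-\alpha\le\liminf_n\mathbb E\,\Gamma(\Delta_n).$$
Now $\Gamma(0)=1-\alpha$, and $\Gamma$ is strictly decreasing in $|x|$. Hence $\Delta_n\to0$ in probability.

Next we check that $Y'-Y=o_P(1)$. Given the signs, its variance is $\lesssim\|r^\circ\|_{-1}\to0$ by Lemma 7(a). For the mean, consider a scheduled interval of action 2, of length $t_1$. It starts from a density $1+\phi$ with $\|\phi\|\lesssim\kappa/K$. Since $\int r^\circ=0$, its contribution to $\mathbb EM_2(r^\circ)$ is
$$\Big\langle\phi,\int_0^{t_1}e^{t\Delta/2}r^\circ\,dt\Big\rangle=O(\|\phi\|\,\|r^\circ\|_{-1})=O(\kappa^2/K^2)=o(n^{-1/2}).$$
The number of such intervals is bounded, so the mean of $Y'-Y$ tends to zero.

It follows that the observable statistic $\sqrt n\,\bar\eta/\sigma_0-Y'$ equals $\sqrt n\,\eta^\circ/\sigma_0+o_P(1)$. By (12), it tends to zero under $\mathbb Q_0$ and stays bounded away from zero under $\mathbb Q_{1/2}$. This gives a consistent test, contradicting (13). Theorem 3 is proved.

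**Part 6: Theorem 4.** For $d\ge4$, use Part 4 with $s=0$. For $d\le3$, use the A/B test with zero drift and compare the constant reward rates $0$ and $n^{-1/2}$. The divergence is $1/2$ and the values differ by $n^{-1/2}/\lambda$, which gives the lower bound $n^{-1/2}$. ∎
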